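# Bandit Learnability Beyond the Maximin Volume Needs Infinitely Many Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of stochastic bandit models is learnable if a bounded number of pulls suffices to find a near-optimal arm with high probability. Hanneke and Wang (2025) showed that under arbitrary, binary or Gaussian noise, learnability is decided by a single sup–inf expression, the generalized maximin volume. We determine how far this kind of characterization can be extended to other model classes.

We prove that no formula with finitely many suprema and infima characterizes learnability, even for countable classes of noiseless, rational-valued rewards on countably many arms. More precisely, learnability of countable model classes is complete for level $\Pi^0_{\omega+1}$ of the Borel hierarchy, while learnability with arbitrary noise is complete for level $\Pi^0_3$.

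The matching upper bound is a characterization of all learnable countable model classes, with no assumption on the noise, by an *iterated maximin volume*. This quantity determines the query complexity up to a square, and the square is attained. The exact query complexity, in contrast, is not Borel at all.

## 1 Introduction

In a multi-armed bandit problem, a learner tries actions one at a time, sees a reward only for the action it tried, and must end with an action of nearly the highest mean reward. A laboratory that screens compounds one assay at a time is in this position. How many assays it needs depends on what it knows beforehand, and that knowledge is described by a *model class*. A basic question, parallel to the one answered by the VC dimension in PAC learning, is which model classes can be learned at all.

Several general complexity measures have been proposed, including the haystack dimension (Amin et al., 2011), the eluder dimension (Russo and Van Roy, 2013) and the Decision-Estimation Coefficient (Foster et al., 2021). Hanneke and Yang (2023) settled the case of noiseless binary rewards. Hanneke and Wang (2025) settled the case of a class of mean rewards observed with arbitrary, binary or Gaussian noise. Such a model class $\mathcal M$ is learnable exactly when its generalized maximin volume

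$$
\gamma_{\mathcal M,\alpha}=\sup_{p\in\Delta(\Pi)}\ \inf_{M\in\mathcal M}\ \mathbb P_{\pi\sim p}\Big(f^M(\pi)\ge \sup f^M-\alpha\Big)
$$

is positive for every $\alpha$. Here $\Pi$ is the arm set and $f^M$ is the mean reward of $M$. Chen et al. (2024) concurrently obtained such a characterization through the fractional covering number, and Hanneke and Wang (2026) gave an adversarial analogue.

Two negative results are known for noiseless rewards. Building on Ben-David et al. (2019), Hanneke and Yang (2023) found a class whose learnability depends on the size of the continuum. Brukhim et al. (2025) excluded dimensions whose lower bounds are witnessed by finitely many arms. Neither result excludes a formula like the maximin volume. The truth of a formula can itself be independent of ZFC, and the maximin volume has no finite witnesses, since one additional arm can raise it to $1$. So it remained possible that a few more suprema and infima would characterize every model class, or at least every countable one. We show that they cannot, and we find exactly what is needed instead.

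Formally, the arm set $\Pi$ is countably infinite throughout, and we identify it with $\mathbb N=\{1,2,\dots\}$ when convenient. A model $M$ gives each arm $\pi$ a reward distribution $M(\pi)$ on $[0,1]$ with mean $f^M(\pi)$. An arm is *$\alpha$-good* if $f^M(\pi)\ge\sup f^M-\alpha$. An algorithm with $T$ queries adaptively pulls $\pi_1,\dots,\pi_T$, observes $r_t\sim M(\pi_t)$, and outputs $\pi_{T+1}$. It may be randomized, with choice probabilities that are Borel functions of the history.

The query complexity $QC(\mathcal M,\alpha,\delta)$ is the least $T$ for which some algorithm outputs an $\alpha$-good arm with probability at least $1-\delta$ under every $M\in\mathcal M$. The class is *learnable* if this is finite for all $\alpha,\delta\in(0,1)$. A function class $\mathcal F\subseteq[0,1]^\Pi$ is regarded as a noiseless model class unless we say otherwise.

A countable model class is an array $(M_j(\pi))_{j,\pi\in\mathbb N}$. Let $\mathbb M$ be the space of these arrays, with entrywise weak convergence. The noiseless classes form the subspace of matrices $[0,1]^{\mathbb N\times\mathbb N}$.

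We measure the complexity of a criterion by its Borel rank. The $\Sigma^0_1$ sets are the open sets, the $\Pi^0_\xi$ sets are the complements of $\Sigma^0_\xi$ sets, and for $\xi>1$ the $\Sigma^0_\xi$ sets are countable unions of sets from lower $\Pi^0$ levels. Thus rank counts alternations of quantifiers over countable sets, and $\omega$ is the first level beyond every finite number of alternations. A set is *complete* for a level if it lies in that level and every subset of $\{0,1\}^{\mathbb N}$ in that level is a continuous preimage of it.

**Theorem 1.** *The learnable classes form a $\Pi^0_{\omega+1}$-complete subset of $\mathbb M$. The same holds within the subspace of noiseless classes.*

For comparison, PAC learnability of effective concept classes lies at the third level of the arithmetical hierarchy (Calvert, 2015). The definition of bandit learnability quantifies over randomized algorithms, which are infinite objects, so it is not evident that the property is Borel. Our other results are the following.

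- An iterated maximin volume characterizes learnability for every class whose reward distributions have a common dominating measure. This includes every countable class.
- No finite formula characterizes learnability. Each additional query costs two more quantifiers, while three quantifiers in total are necessary and sufficient under arbitrary noise.
- The iterated volume determines the query complexity up to a square, and this gap is attained.
- No Borel quantity equals the query complexity.

Section 2 gives the characterization. Section 3 proves Theorem 1 and its consequences, and Section 4 treats query complexity. The standard facts we use are stated in Appendix A.

## 2 Characterization of Learnability

Call $\mathcal M$ *dominated* if there is a probability measure $\lambda$ with $M(\pi)\ll\lambda$ for all $M\in\mathcal M$ and all $\pi$. Every class with rational rewards is dominated, as is every class whose rewards have densities. A countable class is dominated by

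$$
\lambda=\sum_{j,\pi}2^{-j-\pi}M_j(\pi). \tag{1}
$$

Fix a dominating $\lambda$. In the *reference model*, every arm has reward distribution $\lambda$. The idea of running a learner on such artificial rewards comes from the lower bounds of Hanneke and Wang (2025) and Chen et al. (2024).

A *plan of length $t$* is a randomized procedure with steps $1,\dots,t$ that uses only finitely many arms. At step $s$ it sees the history $h_{s-1}=(\pi_1,r_1,\dots,\pi_{s-1},r_{s-1})$. It then either names an arm $\pi_s$ or *abstains*, which ends the run. We use three pieces of notation.

- $\mathcal X(a_1,\dots,a_t)$ is the set of plans of length $t$ that only name $\pi_s\le a_s$ at each step $s$.
- $z_s(x)$ is the probability that plan $x$ abstains at step $s$ *under the reference model*.
- For $x$ of length $T+1$, $\mathrm{err}_M(x)$ is the probability under $M$ that $x$ names a final arm $\pi_{T+1}$ that is not $\alpha$-good.

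Abstention is not an error, but we charge for it under the reference model. For positive integers $a_s,n_s$ with $n_1=1$, put

$$
V=\sup_{x\in\mathcal X(a_1,\dots,a_{T+1})}\ \inf_{M\in\mathcal M}\Big\{1-\mathrm{err}_M(x)-\sum_{s=1}^{T+1}n_sz_s(x)\Big\}\in[0,1]. \tag{2}
$$

The *iterated maximin volume* of depth $T\ge 0$ is

$$
\gamma^{(T)}_{\mathcal M,\alpha}=\sup_{a_1}\ \inf_{n_2}\sup_{a_2}\ \cdots\ \inf_{n_{T+1}}\sup_{a_{T+1}}\ V. \tag{3}
$$

At depth zero, the expression in braces is the probability of naming a good arm. Finitely supported distributions are dense in total variation, so $\gamma^{(0)}_{\mathcal M,\alpha}=\gamma_{\mathcal M,\alpha}$.

**Theorem 2.** *A dominated class $\mathcal M$ is learnable if and only if for every $\alpha\in(0,1)$ there is a $T$ with $\gamma^{(T)}_{\mathcal M,\alpha}>0$.*

This follows from Theorems 4 and 5 below. The criterion is not a combinatorial dimension. It reduces learnability to iterated limits of convex programs on finitely many arms, and Section 3 shows that unboundedly many limits are unavoidable.

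Sufficiency faces two obstacles. First, the early steps of a good plan in (2) may depend on the later charges. Second, no fixed charge makes abstention rare under every model. The next lemma removes the first obstacle, and Algorithm 1 removes the second.

**Lemma 3.** *Let $c<\gamma^{(T)}_{\mathcal M,\alpha}$. There are plans $x^{k_2\dots k_t}$ of length $t$, for $1\le t\le T+1$ and $k_2,\dots,k_t\in\mathbb N$, with the following properties. For $t=1$ we write $x^{\varnothing}$.*

1. *For $t\ge2$, the plan $x^{k_2\dots k_t}$ extends $x^{k_2\dots k_{t-1}}$ by one step, and $z_t(x^{k_2\dots k_t})\le2^{-k_t}$.*
2. *Each of these plans $x$ of length $T+1$ satisfies $z_1(x)+\sup_M\mathrm{err}_M(x)\le1-c$.*

**Proof.** *Plans as functions.* We use the sequence form of a strategy (von Stengel, 1996). Let $x_s(h_{s-1},\pi_s)$ be the product of the conditional probabilities of naming $\pi_1,\dots,\pi_s$ along this history. Then

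$$
x_s\ge0,\qquad \sum_{\pi}x_s(h_{s-1},\pi)\le x_{s-1}(h_{s-2},\pi_{s-1}),\qquad x_0=1. \tag{4}
$$

Conversely, any Borel solution of (4) supported on finitely many arms defines a plan through the ratios $x_s/x_{s-1}$, with $0/0=0$.

All integrals use counting measure for arms and $\lambda$ for rewards, and $\|\cdot\|$ is the $L^1$ norm, with $\|x_0\|=1$. We have $z_s(x)=\|x_{s-1}\|-\|x_s\|$ and

$$
\mathrm{err}_M(x)=\int x_{T+1}\,\mathbf 1[\pi_{T+1}\text{ is not }\alpha\text{-good}]\prod_{s\le T}\frac{dM(\pi_s)}{d\lambda}(r_s). \tag{5}
$$

Null sets do not affect these quantities. If (4) holds only almost everywhere, we can enforce it everywhere by successively setting the offending values to zero. Hence $\mathcal X(a_1,\dots,a_t)$ is a bounded, closed, convex subset of an $L^2$ space over a finite measure.

*The value of a partial plan.* For $x$ of length $T+1$, let $U(x)=1-\sup_M\mathrm{err}_M(x)$. For $x$ of length $t\le T$, let

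$$
U(x)=\inf_{\varepsilon>0}\ \sup\{U(y):\ y\text{ extends }x\text{ by one step},\ z_{t+1}(y)\le\varepsilon\}.
$$

The set on the right is nonempty, since the new step can always name arm $1$. Thus $U\in[0,1]$. Backward induction shows that $U$ is concave on the plans of each length, because (4) is convex and $z_{t+1}$ is affine.

Next, suppose $w\le x$ pointwise, where both are plans of length $t\le T$. From a one-step extension $y$ of $x$ we obtain an extension $y'$ of $w$ by setting $y'_{t+1}=y_{t+1}\,w_t/x_t$. It satisfies

$$
y'\le y,\qquad z_{t+1}(y')=\int\frac{w_t}{x_t}\Big(x_t-\sum_\pi y_{t+1}(\cdot,\pi)\Big)\le z_{t+1}(y). \tag{6}
$$

By (5), (6) and backward induction, $w\le x$ implies $U(w)\ge U(x)$ for plans of any common length.

*The main inequality.* Let $V_t(a_1,n_2,\dots,n_t,a_t)$ be the result of carrying out all operations in (3) to the right of $\sup_{a_t}$. Put $P_t(x)=\sum_{s\le t}n_sz_s(x)$. We claim that

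$$
V_t\le\sup_{x\in\mathcal X(a_1,\dots,a_t)}\{U(x)-P_t(x)\}. \tag{7}
$$

For $t=T+1$ this is (2). Assume it for $t+1$, and let $v<V_t$. For each choice $n_{t+1}=n$, the induction hypothesis gives a plan $y^n$ of length $t+1$, with first $t$ steps $x^n\in\mathcal X(a_1,\dots,a_t)$, such that

$$
U(y^n)-P_t(x^n)-n\,z_{t+1}(y^n)>v.
$$

Since $U\le 1$, it follows that

$$
U(y^n)\ge v+P_t(x^n)\qquad\text{and}\qquad z_{t+1}(y^n)\to0. \tag{8}
$$

By Lemma A.1, we may replace each $y^n$ by a finite convex combination of $y^n,y^{n+1},\dots$ so that $x^n$ converges in $L^2$, and hence in $L^1$, to some $\bar x$. Concavity of $U$ preserves (8). Fix $\eta>0$ and pass to a subsequence with $\sum_n\|x^n_s-\bar x_s\|\le\eta$ for every $s\le t$.

Let $w=\inf_nx^n$ pointwise. A pointwise infimum of solutions of (4) is again a solution, so $w\in\mathcal X(a_1,\dots,a_t)$. Since $|w_s-\bar x_s|\le\sum_n|x_s^n-\bar x_s|$, we have $\|w_s-x^n_s\|\le2\eta$ for all $n$. Together with $w\le x^n$, this gives $z_s(w)\le z_s(x^n)+2\eta$.

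Now apply (6) to each $y^n$. We obtain one-step extensions of $w$ whose $z_{t+1}$ tends to zero and whose values are at least

$$
U(y^n)\ \ge\ v+P_t(w)-2\eta\sum_{s\le t}n_s.
$$

Therefore $U(w)-P_t(w)\ge v-2\eta\sum_{s\le t}n_s$. Letting $\eta\to0$ and $v\to V_t$ proves (7).

*Choosing the plans.* By (7) with $t=1$, some plan $x^\varnothing$ of length one has $U(x^\varnothing)>c+z_1(x^\varnothing)$. By the definition of $U$, any plan of length $t\le T$ whose value exceeds this threshold has, for every $k$, an extension with $z_{t+1}\le2^{-k}$ whose value also exceeds it. Choosing such extensions recursively gives both properties. ∎

It remains to choose the indices $k_t$. They must be large enough for the true model. They must also be independent of the run that produces the answer, since property 2 concerns a fixed plan. We let other runs choose them.

Fix an integer $m\ge2$. Given $k_2,\dots,k_{t-1}$, let $q_k(h)$ be the conditional probability that $x^{k_2\dots k_{t-1}k}$ abstains at step $t$ after history $h$. The *demand* of a run with history $h$ is the least $k$ such that $q_{k'}(h)\le1/m$ for all $k'\ge k$. If there is no such $k$, or if the run has already abstained, its demand is $1$.

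> **Algorithm 1.** Learning from the iterated maximin volume.
>
> **Input:** the plans of Lemma 3 and an integer $m\ge2$.
>
> 1. Start $m$ runs with independent randomness. Each takes step 1 of $x^\varnothing$.
> 2. For $t=2,\dots,T+1$:
>    - Each run that has not abstained pulls the arm it last named and records the reward.
>    - Let $k_t$ be the largest demand among runs $2,\dots,m$.
>    - Each run that has not abstained takes step $t$ of $x^{k_2\dots k_t}$.
>
> **Output:** the arm named by run 1 at step $T+1$, or arm 1 if that run abstained.

**Theorem 4 (Upper bound).** *Let $\mathcal M$ be dominated and $\eta\in(0,1)$. Some algorithm with at most $5T^2/\eta$ queries outputs an $\alpha$-good arm with probability at least $\gamma^{(T)}_{\mathcal M,\alpha}-\eta$ under every $M\in\mathcal M$.*

*In addition, if $g=\gamma^{(T)}_{\mathcal M,\alpha/2}>0$ and $N=\lceil\frac2g\ln\frac2\delta\rceil$, then*

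$$
QC(\mathcal M,\alpha,\delta)\le N\Big(\frac{10T^2}{g}+\Big\lceil\frac8{\alpha^2}\ln\frac{4N}\delta\Big\rceil\Big).
$$

**Proof.** For $T=0$ the first statement follows from the definition. Otherwise, run Algorithm 1 with $c=\gamma^{(T)}_{\mathcal M,\alpha}-\eta/2$ and $m=\lceil4T/\eta\rceil$. It makes at most $mT\le5T^2/\eta$ queries. Fix $M$, and generate the choices and rewards of the $m$ runs from $m$ i.i.d. seeds. We bound three sources of failure.

First, let $E$ be the event that the demand of run 1 exceeds $k_t$ at some step $t$. We use a leave-one-out argument, as in sample compression (Littlestone and Warmuth, 1986; Ben-David et al., 2019). On the same seeds, consider the symmetric process in which $k_t$ is the largest demand among all $m$ runs. In that process at most $T$ runs ever have the unique largest demand, so run 1 does with probability at most $T/m$. The two processes agree until the first step that witnesses $E$, and at that step run 1 has the unique largest demand. Hence $\mathbb P(E)\le T/m$.

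Second, in Algorithm 1 the vector $(k_2,\dots,k_{T+1})$ is independent of the first seed. Conditionally on this vector, run 1 is an ordinary run of a fixed plan. By Lemma 3, it errs or abstains at step 1 with probability at most $1-c$.

Third, fix $t\ge 2$ and $k_2,\dots,k_{t-1}$. Under the reference model,

$$
\mathbb E\Big[\mathbf 1[\text{step }t\text{ is reached}]\sum_kq_k(h_{t-1})\Big]\le\sum_k2^{-k}=1.
$$

So $q_k(h_{t-1})\to0$ almost surely on reaching step $t$. By domination, the same holds under $M$. Thus, almost surely, if the demand of run 1 is at most $k_t$, its conditional probability of abstaining at step $t$ is at most $1/m$. The probability that it abstains after step 1 while $E$ fails is therefore at most $T/m$.

Altogether, the output is good with probability at least $c-2T/m\ge\gamma^{(T)}_{\mathcal M,\alpha}-\eta$.

For the second statement we use the selection step of Hanneke and Wang (2025). Run the algorithm above $N$ times at accuracy $\alpha/2$ with $\eta=g/2$. With probability at least $1-\delta/2$, some output is $\alpha/2$-good. Pull each output $\lceil8\alpha^{-2}\ln(4N/\delta)\rceil$ times. By Hoeffding's inequality, all $N$ empirical means are accurate to $\alpha/4$ with probability at least $1-\delta/2$. When both events hold, the empirically best output is $\alpha$-good. ∎

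**Theorem 5 (Lower bound).** *If $\mathcal M$ is dominated and $QC(\mathcal M,\alpha,\delta)\le T$, then $\gamma^{(T)}_{\mathcal M,\alpha}\ge1-\delta$.*

**Proof.** Take a successful algorithm with $T$ queries and fix $\eta>0$. Given $n_s$, choose $a_s$ so that, when the algorithm is run on the reference model, $\pi_s>a_s$ has probability at most $\eta/n_s$. Consider the plan that follows the algorithm and abstains the first time $\pi_s>a_s$. Its error is at most $\delta$ under every $M\in\mathcal M$, and its total charge is at most $(T+1)\eta$. Let $\eta\to0$. ∎

**Example 1 (Binary noise).** Take Bernoulli rewards and let $\lambda$ be a fair coin. With $n_s=2^{s-1}$, the charge for abstaining is at least the probability of abstaining under any model. The expression in braces in (2) is then at most the probability of naming a good arm. That probability is at most $2^T$ times its value under the reference model. Hence $\gamma^{(T)}_{\mathcal M,\alpha}\le2^T\gamma_{\mathcal M,\alpha}$, and Theorem 2 reduces to the characterization of Hanneke and Wang on countably many arms.

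**Example 2 (A revealing arm).** Let $f_j(1)=1/(3j)$, $f_j(j+1)=1$, and $f_j=0$ elsewhere, with no noise. At accuracy $1/2$ the maximin volume is $0$. One query finds the best arm, so the volume of depth one is $1$.

## 3 Optimal Descriptive Complexity

We now show that the criterion of Theorem 2 has the least possible Borel rank. Theorems 6 and 8 together prove Theorem 1. For countable classes we use the measure $\lambda$ in (1), which depends continuously on the class.

**Theorem 6 (Upper bound).** *For each $T$ and $\alpha$, the set $\{\mathcal M\in\mathbb M:\gamma^{(T)}_{\mathcal M,\alpha}>0\}$ is $\Sigma^0_{2T+3}$. Consequently, the set of learnable classes is $\Pi^0_{\omega+1}$.*

**Proof.** Fix the integers in (2). Say that an arm $\pi$ *passes test $J$* for $M$ if

$$
f^M(\pi)>\max_{i\le J}f^M(i)-\alpha-1/J.
$$

This is an open condition on $M$. As $J$ grows, the sets of passing arms decrease to the set of $\alpha$-good arms. Let $\Phi_J(x)$ be the infimum in (2) with two changes: it ranges over $M_1,\dots,M_J$ only, and an error means naming a final arm that fails test $J$. Put $V_J=\sup_x\Phi_J(x)$.

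We first show that $V=\inf_JV_J$. The set $\mathcal X(a_1,\dots,a_{T+1})$ is weakly compact by Lemma A.1. Its elements are bounded by $1$, so integration against any fixed $L^1$ function is weakly continuous on it. By (5), each $\Phi_J$ is therefore weakly continuous. The functions $\Phi_J$ decrease pointwise to the function maximized in (2). The sets $\{x:\Phi_J(x)\ge\inf_{J'}V_{J'}\}$ are nonempty, compact and nested, so they have a common point. This gives $V\ge\inf_JV_J$, and the reverse inequality is immediate.

Next we show that $V_J$ is lower semicontinuous in $\mathcal M$. Call a plan *continuous* if its conditional probabilities are continuous in the past rewards. Each step of an arbitrary plan is a Borel map from finitely many cubes into a finite-dimensional simplex. We can approximate it in $L^1$ by a continuous map and then project onto the simplex. By (5) and dominated convergence, $V_J$ is thus the supremum of $\Phi_J$ over continuous plans. This family of plans does not depend on $\mathcal M$.

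For a fixed continuous plan, the numbers $z_s$ and the probabilities of naming each final arm under $M_j$ are continuous in $\mathcal M$. Failing test $J$ is a closed condition, so the error probabilities are upper semicontinuous. Hence $\Phi_J(x)$ is lower semicontinuous in $\mathcal M$, and so is the supremum $V_J$.

Finally, $\gamma^{(T)}_{\mathcal M,\alpha}>0$ is equivalent to

$$
\exists c\in\mathbb Q_{>0}\ \exists a_1\ \forall n_2\,\exists a_2\cdots\forall n_{T+1}\,\exists a_{T+1}\ \forall J:\quad V_J>c.
$$

This is an open condition preceded by $2T+2$ alternating blocks of quantifiers, so it is $\Sigma^0_{2T+3}$. The union over $T$ is $\Sigma^0_\omega$. By Theorem 2, intersecting these unions over $\alpha=1/2,1/3,\dots$ gives the learnable classes. ∎

For the lower bound, we turn quantifiers into moves of a game between the learner and the environment. This follows the pattern of hardness proofs for sequential decision problems (Papadimitriou and Tsitsiklis, 1987). Rewards that encode further arms also appear in Brukhim et al. (2025). Our construction must withstand a randomized learner that explores any bounded number of plays, while using only countably many functions.

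Every $\Sigma^0_\omega$ set $Y\subseteq\{0,1\}^{\mathbb N}$ has a representation

$$
y\in Y\iff\exists u_1\,\forall v_1\cdots\exists u_d\,\forall v_d:\quad y\in C(u_1,v_1,\dots,u_d,v_d), \tag{9}
$$

where the variables range over $\mathbb N$, the sets $C(\cdot)$ are clopen, and the length $d=d(u_1)\ge 1$ depends on the first variable. Indeed, closed sets are countable intersections of clopen sets, so a $\Sigma^0_{2d}$ set has this form with constant $d$. For a countable union of such sets, let $u_1$ also encode the index of the set.

**Lemma 7.** *Given (9), there is a continuous map $y\mapsto\mathcal F_y$ into countable, noiseless, rational-valued classes with the following properties.*

1. *If $y\in Y$, with witness $u_1$, then a deterministic algorithm finds an optimal arm in $d(u_1)-1$ queries.*
2. *If $y\notin Y$, then $QC(\mathcal F_y,1/2,\delta)=\infty$ for every $\delta<1$.*

**Proof.** The arms are the nonempty finite sequences $u=(u_1,\dots,u_t)$ of positive integers, together with countably many *hidden arms*. A *reply rule* $\tau$ maps nonempty sequences to $\mathbb N$. It associates with $u$ the play

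$$
\tau*u=\big(u_1,\tau(u_1),u_2,\tau(u_1,u_2),\dots,u_t,\tau(u)\big).
$$

For a reply rule $\tau$ and a hidden arm $e$, define

$$
f_{\tau,e}(u)=\begin{cases}1/(3\tau(u))&\text{if }t<d(u_1),\\ \mathbf 1[y\in C(\tau*u)]&\text{if }t=d(u_1),\\ 0&\text{if }t>d(u_1).\end{cases}
$$

Set $f_{\tau,e}(e)=1$, and give the other hidden arms value $0$. Let $\mathcal F_y$ consist of all $f_{\tau,e}$ for which $\tau$ equals $1$ outside a finite set. The index set is countable and does not depend on $y$. Each entry is constant in $y$ or is the indicator of a clopen set, so the map is continuous.

Suppose $y\in Y$. The learner follows a winning strategy for the existential player in (9). After choosing $u_t$ with $t<d(u_1)$, it pulls $(u_1,\dots,u_t)$ and reads the reply $v_t$ from the reward. Its final sequence has value $1$.

Suppose $y\notin Y$. Then some reply rule $\tau^*$ satisfies $y\notin C(\tau^**u)$ for every $u$ of length $d(u_1)$. Define $f^*$ from $\tau^*$ by the formula above, with all hidden arms set to $0$. Then $f^*\le1/3$ everywhere.

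Run any algorithm with boundedly many queries on $f^*$. Since the arm set is countable, some finite set $A$ contains all the arms it pulls or outputs with probability greater than $\delta$. Let $\tau$ agree with $\tau^*$ on the sequences in $A$ and their prefixes, and equal $1$ elsewhere. Choose a hidden arm $e\notin A$. Then $f_{\tau,e}\in\mathcal F_y$ agrees with $f^*$ on $A$ and has maximum $1$. On this function, the algorithm outputs an arm of value at most $1/3$ with probability greater than $\delta$. ∎

**Theorem 8 (Lower bound).** *For every $\Pi^0_{\omega+1}$ set $X\subseteq\{0,1\}^{\mathbb N}$, there is a continuous map $y\mapsto\mathcal G_y$ into countable, noiseless, rational-valued classes such that $\mathcal G_y$ is learnable if and only if $y\in X$.*

**Proof.** Write $X=\bigcap_kY_k$ with each $Y_k$ in $\Sigma^0_\omega$, and let $\mathcal F^k_y$ be the class that Lemma 7 gives for $Y_k$. Add a new arm $\star$ on which all functions have value $1/3$. Define

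$$
\mathcal G_y=\{2^{-k}f:\ k\in\mathbb N,\ f\in\mathcal F^k_y\}.
$$

Suppose $y\in X$ and fix $\alpha$. Pulling $\star$ reveals $k$. If $2^{-k}\le\alpha$, every arm is good. Only finitely many values of $k$ remain, and Lemma 7 gives a bounded algorithm for each of them. So $\mathcal G_y$ is learnable.

Suppose $y\notin Y_k$ for some $k$. On the $k$th part of $\mathcal G_y$, the arm $\star$ carries no information and is not $2^{-k-1}$-good. A learner for $\mathcal G_y$ at accuracy $2^{-k-1}$ would therefore learn $\mathcal F_y^k$ at accuracy $1/2$, which contradicts Lemma 7. ∎

**Remark.** The lower bound also holds for rewards with smooth densities. Before scaling by $2^{-k}$, replace the possible values by smooth densities with pairwise disjoint supports. Place the support in $[0.9,1]$ for the value $1$, in $[0.3,1/3]$ for the value $1/3$, and in $[0,1/3]$ for the others. Every value can still be read from one pull, and the proofs apply as written.

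We now make precise which formulas are excluded. Start from a countable family of real quantities on $\mathbb M$ whose sublevel and superlevel sets have a common finite Borel rank. Examples are means, suboptimality gaps, Hellinger distances, and indicators that a given finite configuration is shattered. A *finite formula* is obtained by applying finitely many suprema and infima, each of one of two kinds:

- over a countable set, such as arms, models, integers, rational parameters or finite trees;
- over distributions on a countable set, provided the quantity being optimized is continuous in total variation.

The maximin volume and the offset Decision-Estimation Coefficient are finite formulas. So are the eluder, fat-shattering and Littlestone dimensions. A *finite criterion* compares finite formulas with thresholds, under finitely many further quantifiers over countable sets.

**Corollary 9.** *No finite criterion characterizes learnability, even among countable noiseless classes. Moreover, no formula of first-order arithmetic expresses that a program computing a rational matrix describes a learnable class.*

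**Proof.** An operation of the second kind can be restricted to finitely supported rational distributions, and so becomes one of the first kind. Each such operation adds a bounded amount to the Borel rank. A finite criterion therefore has finite rank, which is impossible by Theorem 8 and Lemma A.2.

For the second statement, write an arbitrary arithmetic sentence in the form (9), with a decidable condition in place of $y\in C(\cdot)$. Lemma 7 effectively produces a computable matrix that is learnable exactly when the sentence is true. Now apply Tarski's theorem (Lemma A.2). ∎

The same argument counts quantifiers query by query. Call a subset of $\mathbb M$ a *$T$-separator* if it contains every class with $QC(\mathcal M,1/2,1/2)\le T$, and contains no class with $QC(\mathcal M,1/2,\delta)=\infty$ for all $\delta<1$.

**Corollary 10.** *For every $T$, there is a $T$-separator in $\Sigma^0_{2T+3}$, and there is none in $\Pi^0_{2T+2}$.*

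**Proof.** By Theorems 4, 5 and 6, the set $\{\gamma^{(T)}_{\mathcal M,1/2}>0\}$ is a $T$-separator in $\Sigma^0_{2T+3}$. By Lemma 7 with $d=T+1$, every $\Sigma^0_{2T+2}$ subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of any $T$-separator. Lemma A.2 then excludes $\Pi^0_{2T+2}$. ∎

Within its own setting, the criterion of Hanneke and Wang is also as simple as possible.

**Corollary 11.** *The countable function classes that are learnable with arbitrary noise form a $\Pi^0_3$-complete set.*

**Proof.** On countably many arms, $\gamma_{\mathcal F,\alpha}>0$ holds exactly when some finite set of arms contains an $\alpha$-good arm for every $f\in\mathcal F$. In one direction, truncate a witnessing distribution. In the other, use the uniform distribution on the finite set. By Lemma A.3, learnability with arbitrary noise is thus the $\Pi^0_3$ condition

$$
\forall k\ \exists a\ \forall i,j:\quad\max_{\pi\le a}f_j(\pi)\ge f_j(i)-1/k.
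$$

For completeness, write a $\Pi^0_3$ set as $X=\bigcap_kY_k$ with $Y_k\in\Sigma^0_2$, and build $\mathcal G_y$ with $d=1$ throughout. If $y\in X$, each part of $\mathcal G_y$ has a single arm that is optimal for all of its functions, so the condition above holds. If $y\notin X$, the class is not learnable even without noise. ∎

## 4 Optimal Query Complexity

For a dominated class, let $D(\mathcal M,\alpha,\delta)$ be the least $T$ with $\gamma^{(T)}_{\mathcal M,\alpha}\ge1-\delta$. For $\delta<1/2$, Theorems 4 and 5 give

$$
D(\mathcal M,\alpha,2\delta)\ \le\ QC(\mathcal M,\alpha,2\delta)\ \le\ \frac5\delta\,D(\mathcal M,\alpha,\delta)^2. \tag{10}
$$

Theorem 12 shows that the square in (10) cannot be improved. Theorem 13 shows that some gap is unavoidable for every Borel complexity measure.

**Theorem 12.** *For every $T\ge4$ there is a countable class with $D(\mathcal M,1/2,1/4)\le T$ and $QC(\mathcal M,1/2,1/2)\ge T^2/22$.*

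**Proof.** There is a *counter arm* for each $k\in\mathbb N$, and an *answer arm* for each tuple $k_1\le\dots\le k_{T+1}$. The models are indexed by eventually constant functions $g:\mathbb N\to\mathbb N$. Counter arm $k$ pays $1/(3g(k))$ with probability $4/T$, and pays $0$ otherwise. An answer arm pays $1$ if $k_{t+1}\ge g(k_t)$ for at least $T/2$ indices $t$, and pays $0$ otherwise. The $1/2$-good arms are exactly the answer arms that pay $1$.

First we bound $D$. Fix $\eta>0$ and let $k_1=1$. Given $n_{t+1}$, choose $k_{t+1}\ge k_t$ with

$$
\lambda\big(\{1/(3b):b\in\mathbb N,\ b>k_{t+1}\}\big)\le\eta/n_{t+1}.
$$

Consider the plan that pulls the counter arms $k_1,\dots,k_T$ in order and abstains if the $t$th reward is $1/(3b)$ with $b>k_{t+1}$. If it never abstains, it names the answer $(k_1,\dots,k_{T+1})$. The arm used at step $s$ is determined by $n_2,\dots,n_s$, so $a_s$ can be chosen to include it. The total charge is at most $T\eta$.

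If the answer is not good, then $g(k_t)>k_{t+1}$ for more than $T/2$ indices. So the error is at most $(1-4/T)^{T/2}\le e^{-2}$. Letting $\eta\to0$ gives $\gamma^{(T)}_{\mathcal M,1/2}\ge1-e^{-2}>3/4$.

Now fix an algorithm with $Q$ queries. We choose integers $1<b_1<\dots<b_{T+1}$ recursively. For $0\le j\le T$, put

$$
R_j=\{0,1\}\cup\{1/(3b_i):i\le j\}.
$$

There are finitely many sequences in $R_j$ of length at most $Q$. By a union bound over them, we can choose $b_{j+1}$ so large that, under any model, the following event has probability at most $2^{-j-4}$: at some time all past rewards lie in $R_j$, and the algorithm selects an arm involving an integer $\ge b_{j+1}$. These exceptional events have total probability at most $1/8$.

For $k<b_{T+1}$ let $g(k)$ be the least $b_j$ exceeding $k$, and otherwise let $g(k)=b_{T+1}$. Outside the exceptional events, induction gives the following for $j\le T$. While exactly $j$ nonzero rewards have come from counter arms, all rewards lie in $R_j$ and all selected integers are below $b_{j+1}$.

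A good answer has $k_{T+1}\ge b_{\lceil T/2\rceil}$, because below $b_{T+1}$ each index with $k_{t+1}\ge g(k_t)$ crosses a new $b_j$. Outside the exceptional events, success therefore requires at least $T/2$ nonzero counter rewards. Their expected number is at most $4Q/T$. By Markov's inequality, the success probability is at most $1/8+8Q/T^2$. For this to reach $1/2$ we need $Q\ge3T^2/64\ge T^2/22$. ∎

**Theorem 13.** *Fix $\delta\in(0,1)$ and accuracy $1/2$. No Borel set separates the following two families of countable noiseless classes:*

- *those on which some one-query algorithm has worst-case success probability at least $1-\delta$;*
- *those on which every one-query algorithm has worst-case success probability $0$.*

*In particular, $QC(\cdot,1/2,\delta)$ is not a Borel function.*

**Proof.** Let $S$ be a tree on $\mathbb N$, that is, a set of finite sequences closed under taking prefixes. Write $S_m$ for its nodes of length $m$, and $S[\sigma]$ for its nodes that equal or extend $\sigma$. An antichain is a set of sequences none of which is a proper prefix of another.

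Fix an integer $n\ge1/\delta$. The arms are $n$ *hint arms*, all finite sequences, and countably many hidden arms. A function in $\mathcal F_S$ is specified by levels $1\le m_1<\dots<m_n$, a finite antichain $B$, and a hidden arm $e$. Hint arm $i$ has value $1/(3m_i)$. The arm $e$ and the arms in

$$
G=(S_{m_1}\cup\dots\cup S_{m_n})\setminus B
$$

have value $1$, and all other arms have value $0$. The map $S\mapsto\mathcal F_S$ is continuous. We show that $\mathcal F_S$ lies in the first family if $S$ has an infinite branch, and in the second otherwise. The theorem then follows from Lemma A.2.

Suppose $S$ has an infinite branch. Pull a uniformly random hint arm, read $m_i$, and output the node of the branch at that level. At most one of the $n$ possible outputs lies in $B$, so the failure probability is at most $1/n\le\delta$.

Suppose $S$ has no infinite branch, and fix a one-query algorithm. For $m\ge1$, let $\nu_m(A)$ be the probability that it pulls a hint arm and, when fed the reward $1/(3m)$, outputs an arm in $A$. Let $\nu_0(A)$ be the sum, over $r\in\{0,1\}$, of the probability that it pulls some other arm and, when fed $r$, outputs an arm in $A$. Its success probability on a function of $\mathcal F_S$ is at most

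$$
\Big(\nu_0+\sum_{i\le n}\nu_{m_i}\Big)\big(G\cup\{e\}\big). \tag{11}
$$

By a diagonal argument, there is an infinite set $H\subseteq\mathbb N$ along which all the limits

$$
\theta(\sigma)=\lim_{m\in H}\nu_m(S[\sigma]),\qquad c_\ell=\lim_{m\in H}\nu_m(S_\ell)
$$

exist. Fatou's lemma gives $\sum_\ell c_\ell\le1$, so $c_\ell\to0$. It also shows that $\theta(\sigma)$ is at least the sum of $\theta$ over the children of $\sigma$. Hence there is a random descending path, allowed to stop, that visits each $\sigma$ with probability $\theta(\sigma)$. This path stays in $S$, so it is almost surely finite. It follows that $\sum_{\sigma\in S_\ell}\theta(\sigma)\to0$ as $\ell\to\infty$.

Fix $\varepsilon>0$. We choose increasing levels $m_i\in H$ and finite sets $K_i\subseteq S_{m_i}$ in turn. Take $m_i$ large enough that:

1. $\sum_{\sigma\in S_{m_i}}\theta(\sigma)$, $c_{m_i}$ and $\nu_0(S_{m_i})$ are all below $\varepsilon$;
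2. $\nu_{m_j}(S_{m_i})$, $\nu_{m_i}(S_{m_j})$ and $\nu_{m_i}\big(\bigcup_{\sigma\in K_j}S[\sigma]\big)$ are all below $\varepsilon$ for each $j<i$.

The first bound in item 2 is achievable because $\nu_{m_j}$ is a finite measure. The other two are achievable because item 1 holds for $j$ and $K_j$ is finite. By the last bound, there is a finite set $K_i\subseteq S_{m_i}$ that contains no extension of a node in an earlier $K_j$ and satisfies $\nu_{m_i}(S_{m_i}\setminus K_i)<n\varepsilon$.

The set $B=\bigcup_iK_i$ is a finite antichain. For this choice, $\nu_{m_i}(G)\le2n\varepsilon$ for each $i$, and $\nu_0(G)\le n\varepsilon$. Choose a hidden arm $e$ that contributes less than $\varepsilon$ to (11). The success probability is then at most $(2n^2+n+1)\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 5 Conclusions and Future Directions

The maximin volume extends to a characterization of all countable model classes, but any such extension needs unboundedly many alternations of quantifiers. Arbitrary noise lowers the complexity of learnability from level $\omega+1$ to level $3$, and both levels are exact.

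Two questions remain open. Theorem 12 shows that the square in (10) is necessary for the iterated volume, but another Borel measure might approximate the query complexity within a constant or logarithmic factor. Also, our lower bound applies to any criterion that covers countable classes, whereas our upper bound uses the countability of the arm set. We do not know whether dominated classes on general arm spaces admit a comparable characterization.

## Appendix A. Auxiliary Lemmas

**Lemma A.1** (Weak compactness and Mazur's lemma; Brezis, 2011, Chapter 3). *A bounded, closed, convex subset of a Hilbert space is weakly compact. For every bounded sequence $(x^n)$ in a Hilbert space, there are finite convex combinations $\tilde x^n\in\mathrm{conv}\{x^n,x^{n+1},\dots\}$ that converge in norm.*

**Lemma A.2** (Kechris, 1995, Theorems 22.4 and 27.1; Tarski's undefinability theorem).

1. *For every countable ordinal $\xi\ge1$, some $\Sigma^0_\xi$ subset of $\{0,1\}^{\mathbb N}$ is not $\Pi^0_\xi$.*
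2. *In the space of trees on $\mathbb N$, with the product topology on their indicator functions, the set of trees with an infinite branch is not Borel.*
3. *The set of true sentences of first-order arithmetic is not definable in first-order arithmetic.*

**Lemma A.3** (Hanneke and Wang, 2025, Theorem 1). *For a function class $\mathcal F\subseteq[0,1]^\Pi$, the class of all models with rewards in $[0,1]$ and mean function in $\mathcal F$ is learnable if and only if $\gamma_{\mathcal F,\alpha}>0$ for every $\alpha\in(0,1)$.*
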